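# Order Optimal Channel Access When Any Number of Users Falsify Their Sensing Reports

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cognitive base station (CBS) assigns $M$ secondary users (SUs) to distinct channels out of $K$ and learns only from their reports. Any number of SUs may collude and lie, although all obey the assignment. The channel states may be chosen by an attacker who sees the whole past. Each SU is entitled to a $1/M$ share of the reward of the best $M$ channels in hindsight. For each $g\in\{1,\ldots,M\}$, we give an online mirror descent policy under which any $h$ honest SUs have expected total regret $O((g+h)\sqrt{KT\Lambda/g})$ after $T$ slots, where $\Lambda=\log(2eK/M)$. For $K\ge 2M$, this is the entire regret frontier: at each horizon, every policy is matched by one of ours for all $h$ at once, up to an absolute constant. In stochastic and periodically stochastic environments with a unique best set and gaps $\Delta_k$, the same policies give each honest SU asymptotic pseudo-regret $O(\sum_{k>M}\log^2T/\Delta_k)$. On Bernoulli channels with idle probabilities in $[1/4,3/4]$, the resulting network regret is order optimal among horizon-free policies with such a $\sqrt T$ guarantee. The computation is exponential in $M$.**

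***Index Terms*—Byzantine users, cognitive radio, multi-armed bandit, online mirror descent, sensing data falsification.**

## I. Introduction

In a centralized cognitive radio network, a cognitive base station (CBS) decides which licensed channel each secondary user (SU) senses and accesses. Central control prevents collisions and lets the SUs pool their observations. With $M$ SUs and $K$ channels, pooling gives a total regret of order $\sqrt{MKT}$ over $T$ slots. By comparison, the guarantees of $M$ separate learners add up to $M\sqrt{KT}$.

Ye and Wang [1] ask for order optimal access in such a network when the environment is unknown and possibly hostile. They run online mirror descent (OMD) over all sets of $M$ channels, and they consider stochastic, periodically stochastic and adversarially corrupted channels. Their attacker emulates primary users, while the reports that reach the CBS are assumed to be true.

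The reports, however, are all that the CBS observes, and falsifying them is a standard attack on spectrum sensing [2]. The CBS cannot compare two reports about the same channel and slot, since the SUs occupy distinct channels. It cannot test a report against earlier statistics, since adversarial channels need not have any. Nor can it vote, since the liars may be the majority. It must also keep serving the suspected liars, because they may be the honest ones.

We determine how much of the benefit of pooling survives. We assume that liars obey the assignment and that the channel states are fixed before the CBS makes its random draws for the slot. Write $\Lambda=\log(2eK/M)$. The contributions are as follows.

- We construct collision-free policies with one parameter $g$, under which any $h$ honest SUs have total regret $O((g+h)\sqrt{KT\Lambda/g})$. The policies know neither the horizon, the regime nor the honest set.
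- For $K\ge2M$, we prove that these policies form the whole frontier up to absolute constants, including the factor $\Lambda$. For given $h$, the minimax regret is $\Theta(\min\{hT,\sqrt{hKT\Lambda}\})$ whether or not the CBS is told *which* SUs are honest. Not knowing *how many* are honest costs a factor $\Theta(M^{1/4})$ at large horizons.
- In stochastic and periodically stochastic environments with a unique best set, each honest SU has asymptotic pseudo-regret $O(\sum_{k>M}\log^2T/\Delta_k)$. For Bernoulli channels with means in $[1/4,3/4]$, we prove a matching lower bound on the network regret of every horizon-free policy with $\sqrt T$ robustness. Thus pooling retains its full minimax value, yet on a fixed stochastic instance every SU must explore every inferior channel itself.

Section II reviews earlier work and Section III defines the problem. Section IV presents the algorithm and Section V analyzes it. Section VI proves the lower bounds, and Section VII concludes. Table I lists the main notation.

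**TABLE I. Main Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal A$ | all sets of $M$ channels |
| $a_{t,m}$, $y_{t,m}$ | channel and reported loss of SU $m$ in slot $t$ |
| $\ell_{t,k}$, $L_{t,k}$ | loss and cumulative loss of channel $k$ |
| $h$, $g$ | actual and design size of a coalition |
| $R(h,T)$ | worst-case regret of honest coalitions of size at most $h$ |
| $c$, $C$ | positive absolute constants that may change between lines |

## II. Related Work

With true reports, pseudo-regret $O(\sqrt{MKT})$ is attainable in adversarial semi-bandits [3]. Tsallis-INF [4] and its semi-bandit successors [5], [6] combine this order with logarithmic stochastic regret. The regret against the best action for the *realized* losses is harder to control. For one player, Bubeck and Slivkins [7] control it while keeping $O(\log^2T)$ stochastic regret, and Auer and Chiang [8] show that the exponent 2 is necessary. Bacchiocchi, Cesari and Colomboni [9] show that an adaptive adversary forces an extra factor $\sqrt{\log K}$, and they treat $M$-sets with aggregate feedback.

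Awerbuch and Kleinberg [10] introduced adversarial bandits shared by honest and dishonest users. The closest work to our upper bound is that of Christiano [11], who protects every honest coalition under full feedback. His starting point, which we adopt, is to treat pairs of a coalition and an action as specialists [12]. Stochastic bandits with malicious agents are studied in [13], [14]. In these models the users do not compete for arms, and the benchmark is a single arm or expert. Work on collision models covers selfish players [15] and adversarial collisions [16] under stochastic rewards, and cooperating players under adversarial rewards [17]. We know of no earlier minimax characterization that combines distinct assignments, adversarial channels and false reports.

We also use implicit exploration [18], and symmetrization and contraction [19]. Our audits follow the monitoring idea of [7], and our stochastic lower bound uses geometric phases as in [8]. The adversarial lower bound borrows from [9] the idea of withdrawing a bonus from well-explored arms. Its product form resembles the bandit trade-off in [20]. The ingredients developed here are a seating procedure built on independent first choices, a stability bound that is uniform over all reports, and an attack that leaves the law of the CBS's observations unchanged.

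## III. System Model and Problem Formulation

### A. System Model

There are $K$ channels and $M<K$ SUs. Slot $t$ proceeds as follows.

1. The environment fixes $\ell_t\in\{0,1\}^K$. Here $\ell_{t,k}=0$ means that channel $k$ is idle and not attacked.
2. The CBS uses past reports and fresh randomness to assign distinct channels $a_{t,1},\ldots,a_{t,M}$.
3. SU $m$ earns $1-\ell_{t,a_{t,m}}$ and reports a loss $y_{t,m}\in\{0,1\}$.

The reports may depend on everything so far, including $\ell_t$, the entire current assignment and the random draws of the CBS. Let $\mathcal H_T$ be the set of SUs whose first $T$ reports are all true. This set may be random, so SUs may be corrupted adaptively.

### B. Environment Regime

*1) Adversarial regime:* The vector $\ell_t$ is any randomized function of the complete history before slot $t$.

*2) Stochastic regime:* Given that history, channel $k$ is idle with probability $\mu_k+d_t$. The common shift $d_t$ is determined by the history, and
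$$\mu_1\ge\cdots\ge\mu_M>\mu_{M+1}\ge\cdots\ge\mu_K .$$
The CBS does not know this ordering. This regime includes the stochastic and periodically stochastic regimes of [1] with a unique best set. Put $A^\circ=\{1,\ldots,M\}$, $\Delta_k=\max\{0,\mu_M-\mu_k\}$ and $\Delta=\Delta_{M+1}$.

### C. Problem Formulation

Write $\ell_t(A)=\sum_{k\in A}\ell_{t,k}$, $L_{t,k}=\sum_{s\le t}\ell_{s,k}$ and $L_t^\star=\min_{A\in\mathcal A}\sum_{k\in A}L_{t,k}$. The SUs have equal priority, so we define
$$R_m(T)=\sum_{t\le T}\ell_{t,a_{t,m}}-\frac{L_T^\star}{M},\qquad R(h,T)=\sup\,\mathbb E\max_{H\subseteq\mathcal H_T,\ |H|\le h}\ \sum_{m\in H}R_m(T). \tag{1}$$
The supremum is over all adversarial environments and reporting strategies. The empty coalition is allowed, so $0\le R(h,T)\le hT$. The sum of all $R_m(T)$ is the usual network regret. As usual, the benchmark is evaluated on the realized states.

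In the stochastic regime we use the pseudo-regret
$$\bar R_m(T)=\mathbb E\sum_{t\le T}\big(\ell_{t,a_{t,m}}-\ell_t(A^\circ)/M\big).$$

## IV. Proposed Algorithm

In each slot, the CBS gives every SU a list of $M$ channels and then seats it on a uniformly distributed channel of that list. Different SUs may have different lists. Algorithm 1 does this without collisions.

> **Algorithm 1** Seating
>
> **Input:** lists $B_1,\ldots,B_M\in\mathcal A$.
> 1. Draw first choices $a'_m$ uniformly from $B_m$, independently.
> 2. Pick an unseated SU $u$ uniformly at random.
> 3. If $a'_u$ is still in $B_u$, set $a_u=a'_u$ and $\beta_u=1$. Otherwise draw $a_u$ uniformly from $B_u$ and set $\beta_u=0$.
> 4. For every other unseated $v$, delete one channel from $B_v$. Delete $a_u$ if $a_u\in B_v$, and otherwise a uniform element of $B_v\setminus B_u$.
> 5. Repeat from step 2 until all SUs are seated.

When $n$ SUs remain, each has a list of $n$ unoccupied channels, so every step is well defined. Put $\rho=(M+1)/(2M)$.

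*Learning the lists.* Fix $g\in\{1,\ldots,M\}$. Epoch $j\ge0$ consists of the $n_j=2^j$ slots starting at slot $n_j$. An *expert* is a pair $i=(H,A)$, where $H$ is a set of at most $g$ SUs and $A\in\mathcal A$. There are at most $2^M\binom KM\le e^{M\Lambda}$ experts. For a distribution $w$ on experts, define the $M\times K$ matrices
$$z_i(m,k)=\frac{\mathbb 1(m\in H,\ k\in A)}{M},\qquad Z(w)=\sum_iw_iz_i .$$

The CBS maintains a distribution $w_t$, which is reset to uniform at the start of each epoch. A set $\mathcal U_t$ of *active* SUs is specified below. Independently for each active $m$, the CBS draws $(H,A)$ from $w_t$ conditioned on $m\in H$, and it uses $A$ as the list of $m$. Put
$$Z_t=Z(w_t),\qquad p_{t,mk}=\frac{Z_t(m,k)}{\sum_{k'}Z_t(m,k')} .$$
The list of an active SU $m$ then contains $k$ with probability $Mp_{t,mk}$.

Only SUs seated at their first choice contribute to the estimates
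$$\hat\ell_{t,mk}=\frac{\mathbb 1(m\in\mathcal U_t,\ a_{t,m}=k)\,\beta_{t,m}\,y_{t,m}}{\rho\,(p_{t,mk}+\gamma)},\qquad G_t(m,k)=\sum_{k'}p_{t,mk'}\hat\ell_{t,mk'}-\hat\ell_{t,mk}. \tag{2}$$
The OMD update is
$$w_{t+1}=\arg\max_w\big\{\langle Z(w),G_t\rangle-D(w,w_t)\big\},\qquad D(w,w')=\frac{\mathrm{KL}(w\|w')}{\eta}+\frac\kappa2\|Z(w)-Z(w')\|_2^2, \tag{3}$$
where matrix norms are entrywise. The entropy term keeps all weights positive. In epoch $j$ we use
$$\gamma=\sqrt{\Lambda/(gKn_j)},\qquad \eta=M\gamma/40,\qquad \kappa=M\sqrt{Kn_j/g}. \tag{4}$$

*Auditing the channels.* The following is done separately for each SU, using only its own reports, so we omit the index $m$. Let
$$\lambda_j=4j+\log(4K),\qquad \phi_j=2\sqrt{MK\lambda_j}\;n_j^{-1/4}.$$
In epoch $j$, channel $k$ has an accuracy $\theta_{j,k}\ge\phi_j$ and a rate $\alpha_{j,k}=4\lambda_j/(n_j\theta_{j,k}^2)$. Initially $\theta_{0,k}=\phi_0$. Each slot is an *audit of $k$* with probability $M\alpha_{j,k}$. These events are mutually exclusive, and their total probability is at most $n_j^{-1/2}$.

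The epoch estimate of $k$ starts at zero. It increases by $y_t/\alpha_{j,k}$ whenever the SU audits $k$ and is seated on $k$, and it is truncated at $n_j$. Let $u_{j,k}$ be its final value divided by $n_j$, and let $v_j$ be the $M$-th smallest of the numbers $u_{j,k}+\theta_{j,k}$. Set
$$\hat\Delta_{j,k}=u_{j,k}-\theta_{j,k}-v_j,\qquad \theta_{j+1,k}=\phi_{j+1}+\tfrac18\max\{0,\hat\Delta_{j,k}\}. \tag{5}$$

Let $\hat L_{t,k}$ be the sum of all epoch estimates of $k$ just before slot $t$. Let $\hat A_t$ contain the $M$ channels with the smallest $\hat L_{t,k}$, with ties broken in a fixed way. The SU is *settled* at slot $t$ of epoch $j$ if the test
$$\max_{k\in\hat A_s}(\hat L_{s,k}+W_{j,k})<\min_{k\notin\hat A_s}(\hat L_{s,k}-W_{j,k}),\qquad W_{j,k}=2\sqrt{n_j}+\sum_{j/2\le i\le j}\theta_{i,k}n_i, \tag{6}$$
holds at every slot $s\le t$ of that epoch.

> **Algorithm 2** Channel Access With Parameter $g$
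>
> In each slot $t$:
> 1. Draw the audit decisions of all SUs.
> 2. An SU that audits $k$ gets its list $\hat A_t$. If $k\notin\hat A_t$, then $k$ replaces the member with the largest $\hat L_{t,\cdot}$.
> 3. Every other settled SU gets its list $\hat A_t$.
> 4. The remaining SUs form $\mathcal U_t$ and get lists from $w_t$.
> 5. Run Algorithm 1, collect the reports, and update $w_t$ and the audit estimates.

A direct implementation solves one convex program per slot over at most $2^M\binom KM$ weights. Like the method of [1], it is exponential in $M$.

## V. Regret Analysis

### A. Adversarial Regime

**Theorem 1:** For all $M<K$, all $g,h\in\{1,\ldots,M\}$ and all $T$, Algorithm 2 satisfies
$$R(h,T)\le C(g+h)\sqrt{KT\Lambda/g}.$$

We first analyze the seating. We then bound the *stability* and *penalty* terms of OMD, and finally account for the audits.

**Lemma 1:** Suppose that the lists in Algorithm 1 are independent, with $\Pr(k\in B_m)=Mp_{mk}$. Then the $a'_m$ are independent with laws $p_m$, and
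$$\Pr(a_m=k)=p_{mk},\qquad \Pr(\beta_m=1,\ a_m=k)=\rho p_{mk}.$$
For any functions $f_m$ with values in $[0,1/16]$,
$$\log\mathbb E\exp\Big(\sum_m\beta_mf_m(a_m)\Big)\le\rho\sum_{m,k}p_{mk}\big(f_m(k)+20f_m(k)^2\big). \tag{7}$$

*Proof:* The claim about $a'_m$ is immediate. Condition on the initial lists, and reveal $a'_u$ only when $u$ is picked. Consider a step with $n$ unseated SUs, and put $r=n/M$.

Given $u$, the flag $\beta_u$ is Bernoulli$(r)$, and $a_u$ is uniform on the current $B_u$ and independent of $\beta_u$. The channel $e_v$ deleted from $B_v$ is uniform on $B_v$, because $|B_u\setminus B_v|=|B_v\setminus B_u|$. Induction on $n$ now shows that, for $k$ in the current $B_v$,
$$\Pr(a_v=k)=\frac1n,\qquad \Pr(\beta_v=1,\ a_v=k)=\frac1{Mn}+\frac{n-1}{2Mn}=\frac{n+1}{2Mn}.$$
The two summands correspond to $v$ being seated now or later. Taking $n=M$ gives the marginals.

Put $F_v=f_v+16f_v^2\le2f_v$, and let $\bar F_v$ be its average on the current list of $v$. Consider the potential
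$$\sum_{v\text{ seated}}\beta_vf_v(a_v)+\frac{n+1}{2M}\sum_{v\text{ unseated}}\bar F_v .$$
Its increment in one step is
$$X=\beta_uf_u(a_u)-\frac r2\bar F_u-\frac r{2n}\sum_v\bar F_v-\frac r{2(n-1)}\sum_{v\ne u}\big(F_v(e_v)-\bar F_v\big).$$
The sums run over unseated SUs, and the last term is absent if $n=1$.

Let $s$ be the average of $f_v(k)^2$ over unseated $v$ and $k\in B_v$. Then $\mathbb EX=-16rs$. By Jensen's inequality, each of the four terms has second moment at most $rs$, so $\mathbb EX^2\le16rs$. Since $X\le1$, we get $\mathbb Ee^X\le1+\mathbb EX+\mathbb EX^2\le1$.

Given the initial lists, the expectation in (7) is therefore at most $\prod_me^{\rho\bar F_m}$. Averaging over the independent lists with $e^x\le1+x+x^2$ and $F_m^2\le4f_m^2$ gives (7). ∎

Let $\mathbb E_t$ condition on the history, on $\ell_t$ and on the audit decisions of slot $t$. We omit $t$ from $p_{t,mk}$ and write $b_{mk}=\gamma/(p_{mk}+\gamma)\in[0,1]$.

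**Lemma 2:** For every reporting strategy, the stability term $s_t=\sup_w\{\langle Z(w)-Z_t,G_t\rangle-D(w,w_t)\}$ satisfies
$$\mathbb E_ts_t\le\gamma gK+\frac{25MK}{2\kappa}.$$

*Proof:* Put $\delta=Z(w)-Z_t$ and $\xi_m(w)=\delta(m,a'_m)/(p_{ma'_m}+\gamma)$. Sums over $m$ involving $\xi_m$ run over $\mathcal U_t$. Since $1/\rho\le2$, and since $\beta_m=1$ implies $a_m=a'_m$,
$$\langle\delta,G_t\rangle\le2\|\delta\|_1+2\sum_m|\xi_m(w)|. \tag{8}$$
The right side does not involve the reports, and its random terms are independent across SUs.

Define
$$Q(w)=\langle Z(w),b\rangle+\frac{\mathrm{KL}(w\|w_t)}{\eta},\qquad Y=\sup_w\Big\{2\sum_m\big(|\xi_m(w)|-\mathbb E_t|\xi_m(w)|\big)-Q(w)\Big\}.$$
We have $\sum_m\mathbb E_t|\xi_m(w)|\le\|\delta\|_1$. The entries of $Z_t$ sum to at most $g$, so $\langle Z_t,b\rangle\le\gamma gK$ and $\langle Z(w),b\rangle\le\gamma gK+\|\delta\|_1$. With $\|\delta\|_1\le\sqrt{MK}\|\delta\|_2$, inequality (8) gives
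$$s_t\le Y+\gamma gK+\sup_\delta\Big\{5\|\delta\|_1-\frac\kappa2\|\delta\|_2^2\Big\}\le Y+\gamma gK+\frac{25MK}{2\kappa}.$$

It remains to prove $\mathbb E_tY\le0$. For independent uniform signs $\sigma_m$,
$$\mathbb E_tY\le\mathbb E_t\sup_w\Big\{4\sum_m\sigma_m|\xi_m(w)|-Q(w)\Big\}\le\mathbb E_t\sup_w\Big\{4\sum_m\sigma_m\xi_m(w)-Q(w)\Big\}.$$
The first step is symmetrization. The second applies, one sign at a time, the inequality
$$\sup(q+|\xi|)+\sup(q-|\xi|)\le\sup(q+\xi)+\sup(q-\xi),$$
which holds for any bounded functions $q$ and $\xi$.

The contribution of $Z_t$ to $\sum_m\sigma_m\xi_m(w)$ does not depend on $w$ and has mean zero, so we drop it. The variational formula for relative entropy and Jensen's inequality then give
$$\mathbb E_tY\le\frac1\eta\log\sum_iw_{t,i}\,e^{-\eta\langle z_i,b\rangle}\prod_{m\in\mathcal U_t}\mathbb E_t\cosh\frac{4\eta\,z_i(m,a'_m)}{p_{ma'_m}+\gamma}.$$
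Each argument of $\cosh$ is at most $1/10$. Using $\cosh x\le1+x^2$ on this range and $z_i(m,k)^2=z_i(m,k)/M$, the product is at most
$$\exp\Big(\frac{16\eta^2}{M\gamma}\langle z_i,b\rangle\Big)\le e^{\eta\langle z_i,b\rangle}.$$
Hence $\mathbb E_tY\le0$. ∎

**Lemma 3:** Let $t$ range over the slots of epoch $j$ up to $T$, and define
$$\Gamma_j=\max_{(H,A):\,H\subseteq\mathcal H_T}\ \sum_t\sum_{m\in H\cap\mathcal U_t}\big(\ell_{t,a_{t,m}}-\ell_t(A)/M\big),$$
where $(H,A)$ ranges over experts. Then $\mathbb E\Gamma_j\le100\sqrt{gKn_j\Lambda}$.

*Proof:* Write $n=n_j$. Let $\tilde\ell$ be the estimator in (2) with true losses in place of reports. It equals $\hat\ell$ for SUs in $\mathcal H_T$. For $i=(H,A)$ with $H\subseteq\mathcal H_T$, the sum in the lemma equals
$$\sum_t\langle z_i,G_t\rangle+\sum_t\sum_{m\in H\cap\mathcal U_t}\big(\ell_{t,a_{t,m}}-\langle p_m,\tilde\ell_{t,m}\rangle\big)+\sum_t\sum_{m\in H\cap\mathcal U_t}\frac{\tilde\ell_{t,m}(A)-\ell_t(A)}M. \tag{9}$$
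We bound the expected maximum of each term over *all* experts.

For the first term, (2) gives $\langle Z_t,G_t\rangle=0$. The optimality condition for (3) and the three-point identity for Bregman divergences imply
$$\langle z_i,G_t\rangle\le D(\mathbf e_i,w_t)-D(\mathbf e_i,w_{t+1})+s_t,$$
where $\mathbf e_i$ is the point mass at $i$. Every $Z(w)$ is nonnegative with $\|Z(w)\|_2^2\le g/M$. The penalty, which is the divergence at the start of the epoch, is thus at most $M\Lambda/\eta+\kappa g/M$. By Lemma 2 and (4), the first term contributes at most
$$40\Lambda/\gamma+\gamma gKn+14\sqrt{gKn}.$$

Each summand of the second term lies in $[-2,1]$. By Lemma 1, its conditional mean is $\sum_kp_{mk}b_{mk}\ell_{t,k}\le\gamma K$. Centering leaves one martingale per SU, with second moment at most $4n$. By Cauchy–Schwarz over the SUs, the second term contributes at most $\gamma gKn+2\sqrt{gMn}$.

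For the third term, apply (7) with
$$f_m(k)=\frac{\eta\,\ell_{t,k}\,\mathbb 1(m\in H\cap\mathcal U_t,\ k\in A)}{\rho M(p_{mk}+\gamma)}\le\frac{b_{mk}}{20}.$$
Each nonzero summand on the right of (7), including the factor $\rho$, is at most
$$\frac{\eta\ell_{t,k}}M(1-b_{mk})(1+b_{mk})\le\frac{\eta\ell_{t,k}}M .$$
So the exponential of $\eta$ times the third term has expectation at most one for each expert. The expected maximum is at most $M\Lambda/\eta=40\Lambda/\gamma$. Adding the three bounds and using $\Lambda>1$ proves the lemma. ∎

*Proof of Theorem 1:* Fix an SU. Let $\mathcal E_j$ be the event that its running estimates in epoch $j$, computed with true losses, stay within $\theta_{j,k}n_j$ of the true running sums for all $k$.

Freedman's inequality [21] applies to a martingale with increments bounded by $B$ and total conditional variance at most $V$. It bounds the probability of ever exceeding $x$ in absolute value by $2\exp(-x^2/(2V+2Bx/3))$. Here $B=1/\alpha_{j,k}$ and $V=n_j/\alpha_{j,k}$, so channel $k$ fails with probability at most $2e^{-\lambda_j}$ when $\theta_{j,k}\le1$. Truncation does not increase the error, and it rules out failure when $\theta_{j,k}>1$. Thus
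$$\Pr(\mathcal E_j^c)\le e^{-4j}/2. \tag{10}$$

Suppose that the SU is honest and that $\mathcal E_i$ holds for $j/2\le i\le j$. The earlier epochs and the current slot cause a total error of at most $2\sqrt{n_j}$. Hence
$$|\hat L_{t,k}-L_{t,k}|\le W_{j,k}\quad\text{throughout epoch }j. \tag{11}$$
At a settled slot, (6) and (11) show that $\hat A_t$ attains $L_t^\star$. Therefore $\ell_t(\hat A_t)\le L_t^\star-L_{t-1}^\star$.

Let $\tau$ be the last slot of epoch $j$ up to $T$, and let $A^{(j)}$ attain $L_\tau^\star$. This set is the same for all SUs. The unsettled slots form a possibly empty final interval $[\tau',\tau]$, on which $A^{(j)}$ loses at most $L_\tau^\star-L_{\tau'-1}^\star$. Comparing with $\hat A_t$ in settled slots and with $A^{(j)}$ afterwards thus gives a comparator whose loss in the epoch is at most $L_\tau^\star-L_{n_j-1}^\star$.

Let $J=\lfloor\log_2T\rfloor$. The epochs $j<J/2$ contain at most $2\sqrt T$ slots. Summing over the others gives, for $m\in\mathcal H_T$,
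$$R_m(T)\le\zeta_m+\sum_{J/2\le j\le J}\ \sum_{\substack{t\le T\text{ in epoch }j\\ m\in\mathcal U_t}}\big(\ell_{t,a_{t,m}}-\ell_t(A^{(j)})/M\big).$$
Here $\zeta_m$ is defined for every SU as the sum of four terms:

- $2\sqrt T$;
- its number of audit slots;
- the absolute value of the martingale $\sum(\ell_{t,a_{t,m}}-\ell_t(\hat A_t)/M)$ over its settled slots without an audit in epochs $j\ge J/2$;
- $T$ times the indicator that some $\mathcal E_i$ with $J/4\le i\le J$ fails.

The audit probability in slot $t$ is at most $\sqrt{2/t}$. By (10), the last event has probability at most $2/T$. Thus $\mathbb E\zeta_m^2\le CT$.

Split $H$ into at most $\lceil h/g\rceil$ groups of size at most $g$. Lemma 3 and Cauchy–Schwarz give
$$R(h,T)\le\lceil h/g\rceil\sum_{j\le J}100\sqrt{gKn_j\Lambda}+C\sqrt{hMT}\le C(g+h)\sqrt{KT\Lambda/g}.\qquad∎$$

### B. Stochastic Regime

**Theorem 2:** Run Algorithm 2 with any $g$ in the stochastic regime. If SU $m$ is always honest, then whatever the other SUs report,
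$$\bar R_m(T)\le C\sum_{k>M}\frac{\log^2(KT)}{\Delta_k}+C\,\frac{K^3\log(K/\Delta)}{\Delta^2}.$$

*Proof:* Strengthen $\mathcal E_i$ by requiring that, for every channel, all partial sums of its conditionally centered losses in epoch $i$ have absolute value at most $\sqrt{n_i\lambda_i}\le\phi_in_i/2$. By (10) and the maximal Azuma–Hoeffding inequality, the strengthened event fails with probability at most $e^{-4i}$.

Fix $j\ge2$ with $\phi_j\le c_0\Delta$, where $c_0$ is a small absolute constant. Suppose that the strengthened events hold for $j/2-1\le i\le j$. This fails with probability at most $Ce^{-2j}$.

In each completed epoch $i$ of this range, the average loss of channel $k$ is within $\phi_i/2$ of a common number minus $\mu_k$. It also lies within $\theta_{i,k}$ of $u_{i,k}$. Hence $\hat\Delta_{i,k}\le\Delta_k+\phi_i$, and (5) gives
$$\theta_{i,k}\le2\phi_i+\Delta_k/8\qquad(j/2\le i\le j). \tag{12}$$
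Use (12) at $i=j-1$, together with $v_{j-1}\le\max_{k'\le M}(u_{j-1,k'}+\theta_{j-1,k'})$. For $k>M$ this yields $\hat\Delta_{j-1,k}\ge3\Delta_k/4-9\phi_{j-1}$. Since $\phi_{j-1}\le2^{1/4}\phi_j$, we obtain
$$\theta_{j,k}\ge\Delta_k/16. \tag{13}$$

Since $\sum_{i\le j}\phi_in_i\le C\phi_jn_j$, inequality (12) gives $W_{j,k}\le\Delta_kn_j/4+C\phi_jn_j$. For every slot $t$ in epoch $j$ we also have
$$\big|L_{t,k}-L_{t,k'}-(\mu_{k'}-\mu_k)t\big|\le C\phi_jn_j .$$
By (11), for $k'\le M<k$,
$$(\hat L_{t,k}-W_{j,k})-(\hat L_{t,k'}+W_{j,k'})\ge\Delta_kn_j/2-C\phi_jn_j>0.$$
The SU is therefore settled throughout the epoch, with $\hat A_t=A^\circ$. By the same estimates, the member $k'$ of $A^\circ$ with the largest $\hat L_{t,k'}$ satisfies $\mu_{k'}-\mu_M\le C\phi_j\le\Delta$.

Whether these conclusions and (13) hold at slot $t$ is determined before that slot. When they hold, only audits of channels $k>M$ have positive expected regret, and each costs at most $2\Delta_k/M$. Otherwise the slot costs at most one. Epoch $j$ thus contributes at most
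$$\sum_{k>M}2\Delta_k\,\frac{4\lambda_j}{(\Delta_k/16)^2}+C2^je^{-2j}.$$
Summing over $j\le\log_2T$ gives the first term of the theorem.

The condition $\phi_j\le c_0\Delta$ holds from some epoch $j_0\ge2$ onward, with $\sqrt{n_{j_0}}\le CMK\log(K/\Delta)/\Delta^2$. By Theorem 1 with $h=1$, the earlier slots cost at most $C\sqrt{gK\Lambda n_{j_0}}$. Since $g\Lambda\le CK$, this gives the second term. ∎

## VI. Lower Bounds

The *view* of the CBS consists of its random draws, its assignments and the reports.

### A. Adversarial Regime

**Theorem 3:** Let $K\ge2M$ and $1\le h\le h'\le M$. Every policy satisfies
$$R(h,T)\ge c\min\Big\{hT,\ \frac{h'KT\Lambda}{R(h',T)}\Big\}. \tag{14}$$
Moreover, suppose that the CBS is told a set of $h$ SUs that are honest. The worst-case expected regret of that set is still at least $c\min\{hT,\sqrt{hKT\Lambda}\}$.

*Proof:* Set
$$q=\lfloor K/M\rfloor-1,\qquad \chi=\tfrac14\log(2q),\qquad \epsilon=\min\Big\{\frac12,\ \frac{h'Mq\chi}{128\,h\,R(h',T)}\Big\},\qquad N=\frac{\chi}{\epsilon^2}.$$
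Since $Mq\chi\ge cK\Lambda$, it suffices to prove $R(h,T)\ge ch\epsilon T$.

First let all states be independent fair coins, and form $M$ groups of $q+1$ channels. The expected maximum of $n\ge2$ independent simple random walks of length $T$ is at least $c\min\{T,\sqrt{T\log n}\}$. Applying this standard estimate in each group gives $R(h,T)\ge ch\min\{T,\sqrt{T\Lambda}\}$. We may therefore assume $\epsilon^2T>C_1\Lambda$, for a large absolute constant $C_1$.

*Reference environment.* All states are independent. The channels of $A^\circ=\{1,\ldots,M\}$ are idle with probability $1/2+\epsilon/8$, and the others with probability $1/2$. A fixed set $H'$ of $h'$ SUs is honest. The other SUs report independent samples from these laws.

Each visit outside $A^\circ$ costs $\epsilon/8$ in expectation. Some $H\subseteq H'$ of size $h$ therefore makes, in expectation, at most
$$\frac{8hR(h',T)}{h'\epsilon}\le\frac{MqN}{16}$$
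such visits. Attach a group of $q$ outside channels to each member of $A^\circ$, with the groups disjoint. At least $M/2$ groups receive at most $qN/8$ expected visits from $H$. Call these groups *light*.

*Hidden environment.* Now $H$ is honest, and all other SUs report independent samples from the reference laws. The channels of $A^\circ$ are unchanged. Each other channel $k$ has an independent hidden bit $\omega_k\sim\text{Bernoulli}(1/16)$ and a score $\pi_k$, initially $1/16$. While $\pi_k\le1/2$, its state is drawn independently, with idle probability
$$\frac{1+\epsilon}2\quad\text{if }\omega_k=1,\qquad\qquad \frac12\Big(1-\frac{\epsilon\pi_k}{1-\pi_k}\Big)\quad\text{if }\omega_k=0.$$
When a member of $H$ senses the channel, $\pi_k$ is multiplied by $1+\epsilon$ if it is idle and by $1-\epsilon$ otherwise. Once $\pi_k>1/2$, the score is frozen and the channel becomes a fair coin.

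By Bayes' rule and induction, the bits are independent given the view, and $\pi_k$ is the posterior probability that $\omega_k=1$. The posterior idle probability is therefore exactly $1/2$. Hence *the view has the same law in both environments.*

*Overlooked channels.* Let $N_k$ count the visits of $H$ to an outside channel $k$. Let $S_k$ be the number of idle results minus the number of busy results in these visits. Call $k$ *overlooked* if $N_k\le N$, its score never exceeds $1/2$, and $S_k\ge-3\sqrt N$. This is a property of the view. Three estimates apply.

- In a light group, the average of $\Pr(N_k>N)$ is at most $1/8$ by Markov's inequality.
- The score is a nonnegative martingale with respect to the view, so it exceeds $1/2$ with probability at most $1/8$.
- Kolmogorov's maximal inequality gives $\Pr(N_k\le N,\ S_k<-3\sqrt N)\le1/9$.

The expected fraction of a light group that is not overlooked is thus below $3/8$. With probability at least $1/4$, at least half of the group is overlooked.

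For an overlooked channel, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$\pi_k\ge\tfrac1{16}e^{-3\sqrt\chi-\chi}\ge\tfrac1{16}e^{-3/4-4\chi}\ge\frac1{68q}.$$
So a light group contains an overlooked channel with $\omega_k=1$ with probability at least $c_1=(1-e^{-1/136})/4$.

On this event, substitute the first such channel for the attached member of $A^\circ$. States that $H$ does not sense have no influence on the view. Given the view and the bits, the new channel therefore has expected total reward
$$\frac T2+\frac{S_k}2+\frac{\epsilon(T-N_k)}2\ge\frac T2+\frac{\epsilon T}2-\frac{\chi+3\sqrt\chi}{2\epsilon}\ge\frac T2+\frac{\epsilon T}4 .$$
The total reward of the replaced channel has mean $T/2+\epsilon T/8$ and mean absolute deviation at most $\sqrt T$. For large $C_1$, each light group thus improves on $A^\circ$ by at least $c_1\epsilon T/8-\sqrt T\ge c_1\epsilon T/16$ in expectation.

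The rewards of $H$ are part of the view, so each member still earns at most $T/2+\epsilon T/8$ in expectation. Its expected regret is therefore at least $c_1\epsilon T/32$, which proves (14).

If $h'=h$, then $H=H'$ in both environments, so the policy may depend on this set. Repeat the proof with the worst-case expected regret of this set in place of $R(h,T)$ and $R(h',T)$. This proves the last claim. ∎

**Corollary 1:** Let $K\ge2M$. For every policy and every $T$, there is a $g\in\{1,\ldots,M\}$ such that
$$R(h,T)\ge c\min\big\{hT,\ (g+h)\sqrt{KT\Lambda/g}\big\}\qquad\text{for all }h\le M.$$
Algorithm 2 with this $g$ attains all these bounds up to an absolute constant.

*Proof:* Keeping the $h$ largest regrets in a coalition gives $R(h,T)\ge(h/M)R(M,T)$. This proves the claim if $R(M,T)\ge cMT$.

Otherwise, put $V=KT\Lambda$ and $g_0=M^2V/R(M,T)^2$. Inequality (14) with $h=h'=M$ gives $g_0\le CM$. The first observation and (14) with $h'=M$ give
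$$R(h,T)\ge h\sqrt{V/g_0},\qquad R(h,T)\ge c\min\{hT,\sqrt{g_0V}\}.$$
Take $g=\min\{M,\lceil g_0\rceil\}$. If $g_0<1$, the first inequality suffices. Otherwise $g$ is within a constant factor of $g_0$, and the two inequalities together give the claim. Attainment follows from Theorem 1 and $R(h,T)\le hT$. ∎

For $K\ge2M$ and $T\ge MK\Lambda$, the ratio of this frontier to the informed rate $\sqrt{hKT\Lambda}$ has order $\sqrt{g/h}+\sqrt{h/g}$. Its maximum over $h$ is smallest for $g$ of order $\sqrt M$, where it has order $M^{1/4}$. If a constant fraction of the SUs is known to be honest, then $g=M$ loses only a constant factor.

### B. Stochastic Regime

**Theorem 4:** Consider a horizon-free policy with $R(M,T)=O(\sqrt T)$ for fixed $K$ and $M$. Let all SUs be honest. Let the states be independent, with idle probabilities $\mu_k\in[1/4,3/4]$ and $\mu_M>\mu_{M+1}$. Let $N_{m,k}(T)$ count the visits of SU $m$ to channel $k$. For every $m$ and every $k>M$,
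$$\liminf_{T\to\infty}\frac{\mathbb EN_{m,k}(T)}{\log^2T}\ge\frac c{\Delta_k^2}.$$
Consequently,
$$\liminf_{T\to\infty}\frac{\sum_m\bar R_m(T)}{\log^2T}\ge cM\sum_{k>M}\frac1{\Delta_k}.$$

This matches Theorem 2 summed over the SUs.

*Proof:* Here the constants in $O(\cdot)$ may depend on the policy and the instance. Fix $m$, $k$ and $n$, and consider the horizon $9n$. Let $P$ denote the given environment. In an alternative $P'$, channel $k$ has idle probability $\mu_M+\Delta_k/4$ after slot $n$. SU $m$ remains honest, while the others report independent samples from the original laws.

Let $X$ be the total reward of $m$, and let $x_0=(9n/M)\sum_{k'\le M}\mu_{k'}$. The event
$$E=\{X\le x_0+\Delta_kn/(2M)\}$$
is determined by the view.

Under $P'$, replacing channel $M$ by $k$ in $A^\circ$ gives a total reward with mean $Mx_0+\Delta_kn$ and variance $O(n)$. The guarantee for $\{m\}$, with the inequalities of Markov and Chebyshev, gives $P'(E)=O(n^{-1/2})$.

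Under $P$, the network earns at most $Mx_0$ plus a martingale of variance $O(n)$. The other $M-1$ SUs form an honest coalition, so their expected shortfall below $(M-1)x_0$ is $O(\sqrt n)$. Subtracting gives $\mathbb E\max\{0,X-x_0\}=O(\sqrt n)$. Hence $P(E)=1-O(n^{-1/2})$.

By data processing, the relative entropy between the two laws of the view is at least
$$P(E)\log\frac1{P'(E)}-\log2\ge\frac13\log n$$
for large $n$. The conditional laws of the reports differ only when $m$ visits $k$ after slot $n$. Each such visit contributes $\mathrm{KL}(\mu_k\|\mu_M+\Delta_k/4)\le15\Delta_k^2$. The chain rule gives
$$\mathbb E\big[N_{m,k}(9n)-N_{m,k}(n)\big]\ge\frac{\log n}{45\Delta_k^2}.$$
Summing over $n=9^i$ proves the first claim. The second follows because the network pseudo-regret is at least $\sum_m\sum_{k>M}\Delta_k\mathbb EN_{m,k}(T)$. ∎

## VII. Conclusion

We studied collision-free channel access when any number of SUs may lie but all obey the assignment. For $K\ge2M$, one family of OMD policies attains the entire frontier of coalition regret up to absolute constants, and knowing the honest identities does not improve the minimax order. The same policies have $O(\log^2T)$ regret in stochastic environments with a unique best set. On the Bernoulli instances of Theorem 4, their asymptotic dependence on $T$, $M$ and the gaps is optimal among robust horizon-free policies. We leave open whether the frontier can be attained in polynomial time, and what it is when $M<K<2M$.
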